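# Two Autonomous Flows Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouhvarzi and Kratsios proved that a bounded number $I_d$ of autonomous ReLU Neural ODEs approximate every diffeomorphism compactly supported in $(0,1)^d$, at an explicit rate, and every such homeomorphism when $d\ge5$. Their proof rests on Thurston's simplicity theorem and on the theory of conjugation-invariant norms. We replace both by one linear differential equation and obtain $I_d=2$, which is optimal for $d\ge2$. We also prove their exact factorization theorem, with three smooth flows, using only calculus. Elementary proofs of their nowhere-density and approximation theorems on the closed cube are included.

**Keywords:** Autonomous Flow; Neural ODEs; Universal Approximation; Diffeomorphism Groups.

**MSC (2020):** 41A30, 37C10, 58D05.

## 1 Introduction

Autonomous flows are the building blocks of many invertible models in image registration and machine learning. A Lipschitz vector field $V$ determines the Cauchy problem
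$$\dot x_t=V(x_t),\qquad x_0=x.$$
We call the time-one map $\operatorname{Flow}(V):x\mapsto x_1$ a *flow*. When $V$ is a ReLU network, it is a *Neural ODE*.

Single flows are rare among diffeomorphisms [Pa] and among homeomorphisms [BV], so one has to compose them. The main theorem of Rouhvarzi and Kratsios [RK, §3.2] says that boundedly many are enough. For maps compactly supported in $(0,1)^d$, it takes three forms.

1. Every diffeomorphism in the identity component is a composition of at most $I_d$ flows.
2. Every such diffeomorphism is approximated by at most $I_d$ Neural ODEs with $P$ parameters, with error $\mathcal O((P/\log P)^{-2k/d})$ for every $k$.
3. For $d\ge5$, every homeomorphism is a uniform limit of compositions of at most $I_d$ Neural ODEs.

In [RK], the last two statements are deduced from the first. The first is deduced from Thurston's simplicity theorem [Th] and the boundedness theorem of Burago, Ivanov and Polterovich [BIP]. Earlier work on Neural ODEs also goes through simplicity [TTIIO].

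Parts of this route can already be shortened. Brandenbursky and Kędra [BK] reduce a finite product of Hamiltonian flows to three, and their argument applies here once a finite factorization is known. Mann [Ma] gives a short proof of perfectness, the hard part of Thurston's theorem, but it assumes Herman's small-divisor theorem. Agrachev and Caponigro [AC] approach finite factorization through fragmentation and a local analysis of the exponential map, without bounding the number of factors.

> **Question.** *Does universality require any structure theory of diffeomorphism groups?*

It does not. Let $(S_T)$ be a one-parameter group that contracts the support of a diffeomorphism $\varphi$ to a point. Then
$$(\varphi\, S_T\,\varphi^{-1})\circ S_{-T}\;=\;\varphi\circ(S_T\,\varphi^{-1}S_{-T})\;\longrightarrow\;\varphi\qquad(T\to\infty)$$
uniformly, because $S_T\varphi^{-1}S_{-T}$ has shrinking support. The left side is a composition of two flows. Since the flow $\varphi S_T\varphi^{-1}$ is a contraction in suitable coordinates, replacing its vector field by a network causes an error that does not grow with $T$.

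The shrinking is Alexander's trick [Al]. Recovering a conjugacy by running one flow backwards and another forwards is the wave-operator idea used by Nelson [Ne]. Liu, Lü and Zuazua [LLZ] also measure network errors in the coordinates of a model flow, for a finite interpolation problem.

### 1.1 Main Contributions

#### 1.1.1 Compact Support

Theorems 3 and 5 prove statements 2 and 3 with $I_d=2$, within the width and depth allowed in [RK]. They use no factorization theorem and no isotopy, and the only lemma they need is the ReLU cut-off, Lemma 8. Theorem 1 shows that two cannot be lowered to one when $d\ge2$.

Independently, Theorem 2 proves statement 1 with three smooth flows. Newton's method, without smoothing operators, writes a diffeomorphism near the identity as a rapidly convergent infinite product of flows. One commutator then packs this product into three flows.

#### 1.1.2 The Closed Cube

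Theorems 6 and 7 recover the nowhere-density theorem and the rate $\mathcal O(P^{-1/d})$ of [RK, §4]. They do not use the results of [BV] and [GGS] invoked there. Theorems 1, 2, 3 and 5 do not depend on this part.

## 2 Preliminaries

### 2.1 Background

Beyond textbook facts, we import two results. Both are also used in [RK], and neither concerns flows. The *depth* of a network is its number of hidden layers.

**Network approximation** [LSYZ, Theorem 1.1]. *Let $k,N,L\in\mathbb N_+$ and $f\in C^k([0,1]^d)$. There is a ReLU network of width at most $17k^{d+1}3^dd(N+2)\log_2(8N)$ and depth at most $18k^2(L+2)\log_2(4L)+2d$ whose uniform distance from $f$ on $[0,1]^d$ is at most $85(k+1)^d8^k\|f\|_{C^k}(NL)^{-2k/d}$.*

**Smoothing** (Munkres, Connell, Bing; see [Mü, Lemma 2]). *Let $d\ge5$. Suppose a homeomorphism of an open ball in $\mathbb R^d$ is isotopic to the identity through an isotopy fixing a neighbourhood of the boundary pointwise. Then it is a uniform limit of diffeomorphisms of the ball that equal the identity near the boundary.*

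Smoothing is used only to pass from diffeomorphisms to homeomorphisms in Theorem 5.

### 2.2 Notation

- We write $U=(0,1)^d$, $Q=[0,1]^d$ and $\sigma(s)=\max(s,0)$.
- The norm $|\cdot|$ is the $\ell^\infty$ norm, $\|f\|=\sup|f|$, and $L^f$ is the Lipschitz constant of $f$. We put $\|f\|_k=\max_{0\le j\le k}\sup|D^jf|$, using operator norms.
- $\mathcal H_c$ and $\mathrm{Diff}_c$ are the groups of homeomorphisms and of smooth diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of $U$.
- $\mathrm{Diff}_{c,0}$ consists of the maps joined to the identity by a smooth isotopy supported in a compact subset of $U$.
- In Section 3.2 and Appendix A, we translate $U$ to $(-\frac12,\frac12)^d$ and write $B_a=[-a,a]^d$. This changes only the biases of a network.

For a diffeomorphism $h$, put $h_*V=(Dh\cdot V)\circ h^{-1}$, so that $h\operatorname{Flow}(V)h^{-1}=\operatorname{Flow}(h_*V)$. Grönwall's inequality gives
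$$L^{\operatorname{Flow}(V)}\le e^{L^V},\qquad \|\operatorname{Flow}(V)-\operatorname{Flow}(V')\|\le e^{L^V}\|V-V'\|.\tag{1}$$

## 3 First Case: Compact Support in $(0,1)^d$

### 3.1 Negative Result

The periodic-orbit obstruction below is known; see [BV], [RK, §3.1] and, in nearly this form, [LLZ, Theorem 2.7]. We include it to show that our bound is sharp.

**Theorem 1 (One Flow Is Not Enough).** *For $d\ge2$, the flows are nowhere dense in $\mathcal H_c$ in the uniform topology. Some element of $\mathrm{Diff}_{c,0}$ is not a uniform limit of flows.*

*Proof.* Let $\mathcal S$ be the set of maps $f$ for which some closed ball $\Delta\subset U$ satisfies
$$f(\Delta)\cap\Delta=\varnothing,\qquad f^2(\Delta)\subset\operatorname{int}\Delta .$$
This set is open. Suppose it contained a flow $f$. By Brouwer's theorem, $f^2$ fixes a point $p\in\Delta$, and hence fixes the whole trajectory from $p$ to $f(p)\notin\Delta$. This trajectory meets $\partial\Delta$, which contradicts $f^2(\Delta)\subset\operatorname{int}\Delta$.

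Every open Euclidean ball $B\Subset U$ supports a map $\theta\in\mathcal S\cap\mathrm{Diff}_{c,0}$. To build it, take a smooth flow $R$ supported in $B$ that is a half-turn on a smaller concentric ball $B'$. Choose a closed ball $\Delta\subset B'$ disjoint from $R(\Delta)$. Take a smooth flow $G$ supported in $B'\setminus R(\Delta)$ with $G(\Delta)\subset\operatorname{int}\Delta$. Then $\theta=RG$ satisfies $\theta(\Delta)\subset R(\Delta)$ and $\theta^2(\Delta)=G(\Delta)$.

Any $f\in\mathcal H_c$ is the identity on some arbitrarily small ball $B\Subset U$. Then $f\theta\in\mathcal S$ and $\|f\theta-f\|\le\operatorname{diam}B$. So $\mathcal S$ is dense. ∎

### 3.2 Positive Results

#### 3.2.1 Quantitative Results

We begin with exact factorization. Readers interested only in approximation may go directly to Theorem 3.

**Theorem 2 (Exact Factorization).** *Let $d\ge1$.*

*(a) Every $\varphi\in\mathrm{Diff}_{c,0}$ is a composition of three flows of smooth vector fields compactly supported in $U$.*

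*(b) Every $\varphi\in\mathrm{Diff}_c$ is a composition of two flows of Lipschitz vector fields compactly supported in $U$.*

The hypothesis in (a) is necessary, since such smooth flows lie in $\mathrm{Diff}_{c,0}$.

*Proof.* (a) Subdividing an isotopy writes $\varphi$ as a finite product of diffeomorphisms as $C^2$-close to the identity as we wish. By Lemmas 9 and 10(a), each is a product of three smooth flows. Hence
$$\varphi=\operatorname{Flow}(V_0)\circ\cdots\circ\operatorname{Flow}(V_m)$$
for some $m$. Apply Lemma 10(a) once more, taking $r_n=\operatorname{Flow}(V_n)\circ\cdots\circ\operatorname{Flow}(V_m)$ for $n\le m$, and $V_n=0$, $r_n=\mathrm{id}$ for $n>m$.

(b) Apply Lemma 10(b) with $r_n=\varphi$ for all $n$. ∎

**Theorem 3 (Approximation by Two Neural ODEs).** *Let $d,k\ge1$ and $\varphi\in\mathrm{Diff}_c$. There is a constant $C=C(\varphi,k)$ with the following property. For all $N,L\in\mathbb N_+$, there are ReLU networks $\Phi_1,\Phi_2$, compactly supported in $U$, such that $\Psi=\operatorname{Flow}(\Phi_2)\circ\operatorname{Flow}(\Phi_1)$ satisfies*
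$$\|\Psi-\varphi\|\le C(NL)^{-2k/d}.$$
*Both networks have*
$$\text{width}\le 2d+17k^{d+1}3^dd^2(N+2)\log_2(8N),\qquad \text{depth}\le18k^2(L+2)\log_2(4L)+2d+2.$$
*Moreover, $\Psi\in\mathcal H_c$ and $L^\Psi\le e^{L^{\Phi_1}}e^{L^{\Phi_2}}$. With $P$ parameters, one obtains the error $\mathcal O((P/\log P)^{-2k/d})$.*

*Proof.* Fix $0<a<b<c<\frac12$ such that $\varphi$ is supported in $B_a$. Write the pushforward under $\varphi$ of the field $x\mapsto-x$ as $-x+W(x)$. Then $W$ is smooth, vanishes outside $B_a$, and satisfies
$$D(\varphi^{-1})(x)\,\bigl(-x+W(x)\bigr)=-\varphi^{-1}(x).\tag{2}$$

*The networks.* Put $\varepsilon=(NL)^{-2k/d}$ and $T=\log(1/\varepsilon)$. Network approximation, applied to each component of $W$, gives a network $F$ with $|F-W|\le C_0\varepsilon$ on $U$, where $C_0=C_0(\varphi,k)$. Cutting off $-x$ and $F$ by Lemma 8 gives networks $X$ and $E$ such that:

- $X(x)=-x$ on $B_b$, and $X(x)=0$ for $|x|\ge c$;
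- $\|E-W\|\le C_0\varepsilon$, and $E(x)=0$ for $|x|\ge b$.

Set
$$\Phi_1=-TX,\qquad \Phi_2=T(X+E).$$
By the same lemma, these have the stated width and depth.

*The error.* Fix $x\in\mathbb R^d$. Let $y(t)$ and $z(t)$, for $0\le t\le T$, be the trajectories of $X$ and of $X+E$ starting at $\operatorname{Flow}(-TX)(x)$. Thus $y(T)=x$ and $z(T)=\Psi(x)$.

The two curves agree until $y$ first meets $B_b$. If it never does, then $\Psi(x)=x=\varphi(x)$. Otherwise, let $t_0$ be the first such time. On $\partial B_b$ both fields equal the inward radial field, so both curves stay in $B_b$ after $t_0$. By (2), the difference $w=\varphi^{-1}(z)-y$ then solves
$$\dot w=-w+D(\varphi^{-1})(z)\,(E-W)(z)\qquad\text{on }[t_0,T].$$
If $t_0>0$, then $z(t_0)=y(t_0)\in\partial B_b$, so $w(t_0)=0$. If $t_0=0$, then $|w(0)|\le2b<1$. In both cases, variation of constants gives
$$|w(T)|\le e^{-T}+L^{\varphi^{-1}}\|E-W\|\le\bigl(1+C_0L^{\varphi^{-1}}\bigr)\varepsilon .$$
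Since $|\Psi(x)-\varphi(x)|\le L^\varphi|w(T)|$, the error bound follows.

The Lipschitz bound is (1). Finally, for $N=1$ the networks have $\mathcal O(L\log L)$ parameters, so a budget of $P$ parameters allows $L\asymp P/\log P$. ∎

**Remark 4.** As in [RK], one can trade the rate for Lipschitz constants that do not depend on the accuracy. Apply Lemma 12 to the two fields of Theorem 2(b) and use (1). This gives the rate $\mathcal O(P^{-1/d})$, again with two flows. The supports grow by at most the mesh size, so they stay in $U$ for fine meshes.

#### 3.2.2 Qualitative Result

**Theorem 5 (Universality for Homeomorphisms).** *Let $d\ge5$, $\varphi\in\mathcal H_c$ and $\varepsilon>0$. There are two ReLU Neural ODEs, compactly supported in $U$, whose composition $\Psi\in\mathcal H_c$ is Lipschitz and satisfies $\|\Psi-\varphi\|\le\varepsilon$.*

*Proof.* Let $\kappa$ be a diffeomorphism from the open unit ball onto $U$. The map $f=\kappa^{-1}\varphi\kappa$, extended by the identity, is compactly supported in a smaller concentric open ball $B$. Alexander's isotopy, $f_t(x)=tf(x/t)$ with $f_0=\mathrm{id}$, fixes a neighbourhood of $\partial B$. So the smoothing theorem applies to $f$ on $B$.

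Since $\kappa$ is uniformly continuous on $\overline B$, conjugating back gives $\tilde\varphi\in\mathrm{Diff}_c$ with $\|\tilde\varphi-\varphi\|\le\varepsilon/2$. Now apply Theorem 3 to $\tilde\varphi$. Its isotopy class plays no role. ∎

The smoothing statement cannot be avoided: mollifying the two fields and using (1) recovers it from Theorem 5. The abstract of [RK] also mentions a rate for homeomorphisms, but the theorem stated and proved in its §3.2.2 is the qualitative one above.

## 4 Second Case: The Closed Cube $[0,1]^d$

A field $V$ on $Q$ is *tangent* if $V_j(x)=0$ whenever $x_j\in\{0,1\}$. In this section, a flow is the time-one map of a Lipschitz tangent field.

We write $\mathcal H(Q)_0$ for the homeomorphisms of $Q$ isotopic to the identity, and $\mathrm{Diff}(Q)_0$ for the diffeomorphisms smoothly isotopic to it. A diffeomorphism permutes the faces of $Q$, so the elements of $\mathrm{Diff}(Q)_0$ preserve each face.

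### 4.1 Negative Result

**Theorem 6.** *For $d\ge2$, the flows are nowhere dense in $\mathcal H(Q)_0$.*

*Proof.* Define the open set $\mathcal S\subset\mathcal H(Q)_0$ as in Theorem 1. As before, it contains no flow.

A tangent field vanishes at each vertex, so a uniformly small change makes it vanish near one. By (1), every flow is therefore a limit of flows that are the identity on some ball. These are limits of elements of $\mathcal S$, by the last step of the proof of Theorem 1. Hence all flows lie in the boundary of the open set $\mathcal S$, which is nowhere dense. ∎

### 4.2 Positive Result

**Theorem 7 (Approximation on the Cube).** *For each $\varphi\in\mathrm{Diff}(Q)_0$, there are constants $I$ and $C$ with the following property. For every $n\ge1$, some composition $\Psi\in\mathcal H(Q)_0$ of $I$ ReLU Neural ODEs satisfies*
$$\|\Psi-\varphi\|\le C/n,\qquad L^\Psi\le C.$$
*Each network has width at most $2d(n+1)^d$, depth at most $\lceil\log_2d\rceil+2$, and at most $16d^2(n+1)^d$ nonzero parameters. In particular, the error is $\mathcal O(P^{-1/d})$.*

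*Proof.* By Lemma 11, $\varphi=\operatorname{Flow}(V_I)\circ\cdots\circ\operatorname{Flow}(V_1)$ with Lipschitz tangent fields $V_i$. Replace each $V_i$ by the network of Lemma 12. Changing one factor at a time and using (1) gives
$$\|\Psi-\varphi\|\le\frac1n\sum_{i=1}^IL^{V_i}\prod_{j\ge i}e^{L^{V_j}},\qquad L^\Psi\le\prod_{i=1}^Ie^{dL^{V_i}}.\qquad∎$$

## 5 Comparison of Domains

**Negative results.** The same open set obstructs single flows on both domains. In the compactly supported case, this strengthens the meagreness proved in [RK] to nowhere density.

**Positive results.** A compact subset of $U$ can be contracted to a point, and this produces the bounds two and three. The faces of $Q$ cannot be moved inward. As in [RK], the number of flows in Theorem 7 depends on the target.

## Appendix A: Lemmas for the Compactly Supported Case

### A.1 Cutting Off a Network

**Lemma 8.** *Let $0<a<b<c$. Let $W$ vanish outside $B_a$, and let $F:\mathbb R^d\to\mathbb R^d$ be a ReLU network of depth $\ell$ and width at most $m$, where $m\ge6d$. There are fields $X$ and $E$ such that:*

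- *$X(x)=-x$ on $B_b$, and $X(x)=0$ for $|x|\ge c$;*
- *$\|E-W\|\le\sup_{B_b}|F-W|$, and $E(x)=0$ for $|x|\ge b$;*
- *every linear combination of $X$ and $E$ is a ReLU network of depth $\ell+2$ and width at most $m+2d$.*

*Proof.* Put $\rho_r(x)=\sum_i[\sigma(x_i-r)+\sigma(-x_i-r)]$, and define
$$E_j=\sigma(F_j-M\rho_a)-\sigma(-F_j-M\rho_a),\qquad X_j=\sigma(-x_j-M\rho_b)-\sigma(x_j-M\rho_b).$$
The value $E_j$ lies between $0$ and $F_j$. It equals $F_j$ on $B_a$, and it vanishes wherever $M\rho_a\ge|F_j|$. Since $F$ grows at most linearly and $\rho_a(x)\ge|x|-a$, a large $M$ makes $E$ vanish for all $|x|\ge b$. This proves the claims about $E$. The same argument applies to $X$.

For the size, carry the $2d$ neurons $\sigma(\pm x_j)$ alongside $F$. Add one layer containing the $8d$ neurons $\sigma(\pm F_j)$, $\sigma(\pm x_j)$, $\sigma(\pm x_j-a)$ and $\sigma(\pm x_j-b)$. Then add one layer containing the $4d$ neurons in the display. ∎

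### A.2 Decomposition

Call a sequence $(u_n)$ of smooth maps *rapidly decreasing* if $A^n\|u_n\|_k\to0$ for all $A>1$ and all $k$.

The next proof plays quadratic convergence in a low norm against growth in high norms, as in Moser's method [Mo]. No smoothing is needed, because the step loses no derivatives.

**Lemma 9 (Newton Iteration).** *There is $\delta>0$ with the following property. Let $r_0\in\mathrm{Diff}_c$ be supported in a compact set $K\subset U$, with $\|r_0-\mathrm{id}\|_2\le\delta$. Define*
$$u_n=r_n-\mathrm{id},\qquad r_{n+1}=\operatorname{Flow}(-u_n)\circ r_n .$$
*Then all $u_n$ are supported in $K$, and $(u_n)$ is rapidly decreasing.*

*Proof.* The claim on supports follows by induction. Consider one step, writing $r=\mathrm{id}+u$, $\phi_t=\operatorname{Flow}(-tu)$ and $u^+=\phi_1\circ r-\mathrm{id}$. We need three estimates.

First, $u^+(x)=\int_0^1[u(x)-u(\phi_t(r(x)))]\,dt$ and $|\phi_t(r(x))-x|\le2\|u\|_0$. Hence
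$$\|u^+\|_0\le2\|u\|_1\|u\|_0.\tag{3}$$

Second, for $k\ge2$ there are a constant $C_k$ and a polynomial $p_k$ with nonnegative coefficients, both independent of $u$, such that
$$\|u^+\|_k\le C_k\|u\|_k+p_k(\|u\|_{k-1})\qquad\text{whenever }\|u\|_1\le1.\tag{4}$$
Indeed, $|D\phi_t|\le e$ for $0\le t\le1$. Differentiating the flow equation $k$ times gives
$$\partial_tD^k\phi_t=-Du(\phi_t)\,D^k\phi_t-D^ku(\phi_t)(D\phi_t,\dots,D\phi_t)+R_k,\qquad D^k\phi_0=0,$$
where $R_k$ is a universal polynomial in the derivatives of $u$ and $\phi_t$ of orders $1,\dots,k-1$. Grönwall's inequality and induction on $k$ bound $D^k\phi_t$ by an expression of the form (4). In the chain rule for $D^k(\phi_1\circ r)$, the only terms containing a $k$-th derivative are $D\phi_1(r)D^ku$ and $D^k\phi_1(r)(Dr,\dots,Dr)$. Since $|Dr|\le2$, this proves (4).

Third, Taylor's formula gives $\|Dg\|\le2\|g\|/t+t\|D^2g\|/2$ for every $t>0$. Optimizing in $t$ yields Landau's inequality
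$$\|u\|_k^2\le4\|u\|_{k-1}\|u\|_{k+1}\qquad(k\ge1).\tag{5}$$

Now take $\delta\le1$ and put $\varepsilon_n=\|u_n\|_0$. Suppose $\|u_j\|_1\le1$ for all $j<n$. By (4), $\|u_n\|_2\le2C^n$ for a constant $C$ depending only on $d$. By (5) and (3), there is $M\ge1$, depending only on $d$, such that
$$2\|u_n\|_1\le M^{n+1}\varepsilon_n^{1/2},\qquad \varepsilon_{n+1}\le M^{n+1}\varepsilon_n^{3/2}.$$
For $\eta_n=M^{2n+6}\varepsilon_n$, these imply $\|u_n\|_1\le\eta_n^{1/2}$ and $\eta_{n+1}\le\eta_n^{3/2}$. Choose $\delta=M^{-6}/2$. Induction then gives, for every $n$,
$$\|u_n\|_1\le1,\qquad \varepsilon_n\le\eta_n\le2^{-(3/2)^n}.$$

So (4) applies at every step. By induction on $k$, each sequence $(\|u_n\|_k)_n$ grows at most exponentially. Inequality (5) now carries faster-than-exponential decay from $\|u_n\|_{k-1}$ to $\|u_n\|_k$, for $k=1,2,\dots$ in turn. ∎

### A.3 The Uniform Bound

For finite products, the identity below is the displacement trick of [BIP, Lemma 2.6], used as in [BK]. For a constant sequence, it is Anderson's infinite repetition [An]. Placing a rapidly convergent sequence on shrinking supports is familiar from work on distortion elements [CF]. What matters here is that the identity applies to the infinite product supplied by Lemma 9.

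**Lemma 10 (Packing).** *Let $r_n\in\mathrm{Diff}_c$ and smooth fields $V_n$, for $n\ge0$, be supported in one compact set $K\subset U$. Suppose that $r_n=\operatorname{Flow}(V_n)\circ r_{n+1}$ for all $n$.*

*(a) If $(r_n-\mathrm{id})$ and $(V_n)$ are rapidly decreasing, then $r_0$ is a composition of three flows of smooth fields.*

*(b) If all $V_n$ vanish, then $r_0$ is a composition of two flows of Lipschitz fields.*

*In both cases the fields are compactly supported in $U$.*

*Proof.* We may assume $K\neq\varnothing$. Choose a closed cube $B\subset U$ with $K\subset\operatorname{int}B$, and move the origin to a point of $(\operatorname{int}B)\setminus K$. Choose $\lambda\in(0,1)$ with $\lambda\max_K|x|<\min_K|x|$. The sets $K_n=\lambda^nK\subset B$ are disjoint and accumulate only at $0$.

Let $X$ be a smooth field, compactly supported in $U$, that equals $(\log\lambda)x$ on $B$. Then $S=\operatorname{Flow}(X)$ is multiplication by $\lambda$ on $B$. Write $f^{[n]}(x)=\lambda^nf(\lambda^{-n}x)$, and set
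$$h=\mathrm{id}+\sum_{n\ge0}(r_n-\mathrm{id})^{[n]},\qquad Z=\sum_{n\ge1}V_{n-1}^{[n]} .$$
The map $h$ equals $r_n^{[n]}$ on $K_n$ and is the identity elsewhere. It is a bijection that fixes $0$ and restricts to a diffeomorphism of $\mathbb R^d\setminus\{0\}$.

In case (a), both series converge in every $C^k$, because $\|f^{[n]}\|_k\le\lambda^{-nk}\|f\|_k$. So $Z$ and $h$ are smooth. Since $Dh(0)$ is the identity, $h\in\mathrm{Diff}_c$, and $h_*X$ is smooth.

In case (b), $Z=0$ and $r_n=r_0$. Since $X$ is linear on $B$, away from the origin we have
$$h_*X=X+\sum_{n\ge0}\bigl((r_0)_*X-X\bigr)^{[n]} .$$
The summands have disjoint supports and a common derivative bound. So this formula defines a Lipschitz field on $\mathbb R^d$ that vanishes at $0$.

In both cases, therefore, $hSh^{-1}=\operatorname{Flow}(h_*X)$. We claim that
$$\operatorname{Flow}(Z)\circ h=r_0\circ ShS^{-1}.$$
Indeed, both sides equal $r_0$ on $K_0$, equal $r_{n-1}^{[n]}$ on $K_n$ for $n\ge1$, and are the identity elsewhere. Rearranging gives
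$$r_0=\operatorname{Flow}(Z)\circ\operatorname{Flow}(h_*X)\circ\operatorname{Flow}(-X).\qquad∎$$

## Appendix B: Lemmas for the Cube

### B.1 Decomposition

The reduction to maps that change one coordinate is standard [HT, Ma], as is propagating a field from a fundamental domain. The argument is short because the field only has to be Lipschitz at the boundary.

**Lemma 11.** *Every $\varphi\in\mathrm{Diff}(Q)_0$ is a finite composition of flows of Lipschitz tangent fields.*

*Proof. Reduction to one coordinate.* By subdividing an isotopy, we may assume $\|\varphi-\mathrm{id}\|_1<\frac12$. Put
$$F_j(x)=(\varphi_1(x),\dots,\varphi_j(x),x_{j+1},\dots,x_d),\qquad 0\le j\le d.$$
Since $\|F_j-\mathrm{id}\|_1<\frac12$, the map $F_j:Q\to Q$ is injective with invertible derivative. It maps each face into itself, so it is onto by the Poincaré–Miranda theorem. Thus $\varphi$ is the product of the diffeomorphisms $F_jF_{j-1}^{-1}$, each of which changes only one coordinate.

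Let $g$ be one of these. Call the moving coordinate $s$ and the remaining coordinates $y$. The map $g$ fixes the faces $s=0$ and $s=1$ and is bi-Lipschitz, so it multiplies the ratio $s/(1-s)$ by a bounded factor. The flow of $Y=Ts(1-s)\partial_s$ multiplies this ratio by $e^T$. For large $T$, the map
$$G=\operatorname{Flow}(-Y)\circ g,\qquad G(s,y)=(\gamma(s,y),y),$$
therefore multiplies it by at most $\frac12$. In particular, $\gamma_s(0,y)\le\frac12$ and $\gamma_s(1,y)\ge2$, where subscripts denote partial derivatives. It suffices to show that $G$ is a flow.

*Construction of the field.* Let $\Omega=\{(s,y):\gamma(\frac12,y)\le s\le\frac12\}$. The sets $G^n(\Omega)$, $n\in\mathbb Z$, tile $\{0<s<1\}$. They tend uniformly to the face $s=0$ as $n\to+\infty$, and to the face $s=1$ as $n\to-\infty$. On $\Omega$, define
$$v=\beta+(s-\tfrac12)\log\mu,\qquad\text{where}\quad \mu=\gamma_s(\tfrac12,y),\quad \beta=\frac{\gamma(\frac12,y)-\frac12}{\int_0^1\mu^t\,dt}<0 .$$
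The solution of $\dot s=v$ starting at $\frac12$ has velocity $\beta\mu^t$. It crosses $\Omega$ in unit time and arrives with velocity $\mu\beta$. Hence the rule
$$v\circ G=\gamma_s\,v\tag{6}$$
extends $v$ continuously to $\{0<s<1\}$, and smoothly on each tile. By (6), $G$ maps trajectories of $v\partial_s$ to trajectories. It shifts the trajectory through $(\frac12,y)$ by one unit of time, and this trajectory fills $(0,1)\times\{y\}$. So $G=\operatorname{Flow}(v\partial_s)$ on $\{0<s<1\}$.

*The Lipschitz bound.* Differentiating (6) gives
$$v_s\circ G=v_s+\frac{\gamma_{ss}}{\gamma_s}v,\qquad v_y\circ G=\gamma_sv_y+\gamma_{sy}v-(v_s\circ G)\gamma_y .$$
For large $n$, we have $0<\gamma_s\le\frac34$ on $G^n(\Omega)$. By (6), $\sup_{G^n(\Omega)}|v|$ decays geometrically. The first identity then bounds $v_s$ uniformly on the tiles with $n\ge0$. The second is eventually a contracting recursion with bounded forcing, so it bounds $v_y$ there.

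The same argument for $G^{-1}$ handles $n\le0$. Thus $v$ is Lipschitz and extends by zero to the faces $s=0$ and $s=1$, which $G$ fixes. ∎

### B.2 Approximating a Tangent Field

We use piecewise linear interpolation on the standard triangulation of a grid, as in [Ya, HK]. Writing it as an average makes the required properties easy to check.

**Lemma 12.** *Let $V$ be a Lipschitz tangent field on $Q$, and let $n\ge1$. There is a tangent ReLU network $\Phi$, of the size stated in Theorem 7, with $\|\Phi-V\|\le L^V/n$ and $L^\Phi\le dL^V$ on $Q$.*

*Proof.* Taking integer parts coordinatewise, and writing $\mathbf 1=(1,\dots,1)$, put
$$\Phi(x)=\int_0^1V\!\left(\frac{\lfloor nx+t\mathbf 1\rfloor}{n}\right)dt .$$
For $0\le t<1$, the sampled point is within $1/n$ of $x$ and lies on every face containing $x$. This gives the error bound and tangency. The identity $\int_0^1|\lfloor\xi+t\rfloor-\lfloor\xi'+t\rfloor|\,dt=|\xi-\xi'|$ gives $L^\Phi\le dL^V$.

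The set of $t\in[0,1)$ with $\lfloor z+t\mathbf 1\rfloor=0$ has length
$$H(z)=\sigma\Bigl(1-\max_i\sigma(z_i)-\max_i\sigma(-z_i)\Bigr).$$
Hence $\Phi(x)=\sum_{m\in\{0,\dots,n\}^d}V(m/n)\,H(nx-m)$.

Compute the two maxima by binary trees, using $\max(p,q)=\sigma(p)+\sigma(q-p)$ for $p,q\ge0$. Each summand then has width at most $2d$ and depth $\lceil\log_2d\rceil+2$. It uses at most $4d$ nonzero parameters in the first layer, $8(d-1)$ in each tree, and $5+d$ afterwards. The total is $21d-11\le16d^2$. ∎
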